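# The Cost of Privacy Is Almost a Reweighting: Optimal Backward Error for Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private federated algorithms clip client updates and add noise to them, so their error cannot fall below a floor that is polynomial in the number of clients $N$. In drift-corrected methods, clipping affects the stationary points only by changing the weights of the clients. We ask how far the same can be made true of the noise. For smooth, strongly convex losses in dimension $d$, we give a locally private algorithm whose output lies within $\exp(-\Omega(\ln^2N/\ln(d\ln N)))$ of the exact minimizer of a federation with nearly uniform weights. This is smaller than every power of $1/N$ when $d=N^{o(1)}$. For $d$ between $\ln^2N$ and a small power of $N$, we prove that this rate is optimal among all private algorithms that take polynomially many gradient steps, even with a trusted server and arbitrary weights. The obstruction is computational: with unlimited steps, the error can be exponentially small in a power of $N$.

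## 1 Introduction

**Federated learning.** In federated learning (FL), $N$ clients minimize the average of their losses without pooling their data. Equal weighting is a convention, and dropouts perturb it routinely. Every choice of weights gives a *Pareto-optimal* model, meaning that no other model helps one client without hurting another.

**Differential privacy.** Client-level differential privacy (DP) is usually enforced by clipping each message and adding noise. Hou et al. (2023) apply this recipe to ScaffNew (Mishchenko et al. 2022), a method with local steps and control variates. They bound the error by a decaying term plus a noise term that grows with the iteration count, and they optimize this bound. Their analysis assumes that clipping is never active.

**Privacy-and-utility trade-off.** Our starting point is what their algorithm, DP-ScaffNew, does when clipping *is* active. With full gradients and no noise, a stationary state has control variates $h_i=\nabla f_i(x)$ and satisfies $\sum_i\mathrm{clip}(\nabla f_i(x))=0$ for a rescaled threshold. Clipping multiplies each vector by a number in $(0,1]$, so $x$ exactly minimizes a reweighted objective. In the language of numerical analysis, clipping causes a *backward error*: the algorithm solves a different instance exactly.

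Isotropic noise has no such property, because it pushes the model off the Pareto set. The distance to the equal-weight optimum is necessarily polynomial in $1/N$, but this does not force a private model to be wasteful. We therefore ask:

*How close can a private algorithm get to the exact optimum of a slightly reweighted federation, and how does the answer depend on its number of steps?*

**Contributions.**

- We give a locally private algorithm, DP-Calib, with error $\exp(-\Omega(\ln^2N/\ln(d\ln N)))$. It moves the weights by only $N^{-1/2+\xi}$ on average, for any fixed small $\xi>0$. It assumes no similarity between the clients, only a gradient bound at the initial point (Theorem 1).
- We prove a matching lower bound for every private algorithm with polynomially many steps. It holds at condition number 3 and for any number of communication rounds (Theorem 2 and Corollary 1).
- We show that unlimited steps remove this floor, and that nearly exhaustive search is needed to do so (Theorems 2 and 3).

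**Notations.** We write $\mathrm{av}[q]=\frac1N\sum_iq_i$ for an average over clients. Products inside it are taken client by client. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### Related Work

**Federated learning.** Control variates come from SVRG (Johnson and Zhang 2013) and SCAFFOLD (Karimireddy et al. 2020). Das et al. (2021), Khirirat et al. (2023) and Islamov et al. (2025) analyze active clipping. Gao et al. (2024) obtain optimal excess risk under record-level privacy. These guarantees refer to the fixed objective, and their privacy error is polynomial in the sample size. Hu et al. (2022) use Pareto optimality as a goal for non-private FL.

**Differential privacy.** For $f_i(x)=\frac12\|x-z_i\|^2$, the Pareto set is the convex hull of the $z_i$. The closest earlier work finds a point in this hull privately with a trusted server (Beimel et al. 2019), and Kaplan et al. (2024) do so in time polynomial in the bit length. Theorem 2 shows that such efficiency cannot extend to general strongly convex losses accessed through gradients.

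Linder et al. (2025) privately release a value lying between the values that a real statistic takes on large subsets of the data. Afzali, Ashtiani, and Smith (2026) treat vector-valued statistics through a generalization of Tukey depth. Our supporting Theorem 3 is in this spirit, for a non-convex target set. We know of no earlier counterpart of Theorems 1 and 2.

## 2 DP Federated Learning Algorithm

Client $i$ holds a loss $f_i$ from the class $\mathcal F(\mu,L,G)$. This class consists of the $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$ with $\|\nabla f_i(x_0)\|\le G$ at a public point $x_0$. Put $\kappa=L/\mu$. For nonzero weights $w\in[0,\infty)^N$, define
$$x_w=\arg\min_x\sum_{i=1}^Nw_if_i(x),\qquad \mathcal P=\{x_w: w\ge0,\ w\neq0\}.$$
The set $\mathcal P$ is the Pareto set. Equal weights give the usual optimum $x^\star$.

**Local differential privacy.**

**Definition 1** (Dwork and Roth 2014). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in S)\le e^\epsilon\Pr(\mathcal A(D')\in S)+\delta$ for every event $S$ and all tuples of losses $D,D'$ that differ in one client. A protocol is *locally $\epsilon$-DP* if each client's whole sequence of messages is $(\epsilon,0)$-DP, whatever the server does.

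**Private averages.** Fix $\xi\in(0,1/4]$. Assume that
$$d,\ \kappa,\ 1/\epsilon\ \le\ N^{\xi/100},\qquad N\ge N_0(\xi),\tag{1}$$
where $N_0(\xi)$ is sufficiently large. Set
$$B=300d^3\ln^2N,\qquad K=\Big\lfloor\frac{\xi\ln N}{20\ln B}\Big\rfloor,\qquad Q=(K+1)\big(\lceil B\rceil+3+\lceil\kappa\ln N\rceil\big),$$
$$\eta=N^{-1/2+\xi/4},\qquad a_k=N^{-1/2+3\xi/4}B^{-5k},\qquad r_k=GN^{-k/5},\qquad\gamma=r_K/2.$$

All communication uses one primitive, $\widehat{\mathrm{av}}[q]$. Each client clips its scalar, vector or matrix $q_i$ to Euclidean (Frobenius) norm $3B$. It adds independent Laplace noise of scale $6BdQ/\epsilon$ to every entry. The server averages the messages, symmetrizes matrices, and broadcasts the result. If the algorithm requests more than $Q$ averages or meets a singular matrix, it stops and returns $x_0$.

**DP-Calib.** Each client privately keeps a control variate $h_i$, a weight $w_i$ and a mark $\nu_i$. The marks identify a small weighted group whose gradients can absorb an error in any relevant direction. Algorithm 1 finds this group, and Algorithm 2 uses it.

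> **Algorithm 1: Filter$(h,w,a)$**
>
> Set $t=(3d)^{-1/2}$, $P=I/(3\kappa G)$ and $\nu=0$. Repeat:
> 1. Set $v_i=Ph_i$ and $\hat\Sigma=\widehat{\mathrm{av}}[w\nu vv^T]+a\gamma^2PP^T$.
> 2. If $\lambda_{\min}(\hat\Sigma)\ge at^2/4$, return $(w,\nu,P)$.
> 3. Let $u$ be a unit eigenvector for $\lambda_{\min}(\hat\Sigma)$. Set $S=\{i:|\langle u,v_i\rangle|>t\}$ and $\hat m=\widehat{\mathrm{av}}[w1_S]$.
> 4. *Mark:* if $\hat m>2a$, set $\nu\leftarrow\nu+(a/\hat m)1_S$.
> 5. *Stretch:* otherwise set $w\leftarrow w(1-1_S)$, $\nu\leftarrow0$ and $P\leftarrow(1+1/d)^{-1/2}(I+uu^T)P$.

> **Algorithm 2: DP-Calib**
>
> Set $w_i=1$ for all $i$. For $k=0,\dots,K$:
> 1. Set $h^k_i=\nabla f_i(x_k)$.
> 2. Set $(w,\nu^k,P_k)\leftarrow\mathrm{Filter}(h^k,w,a_k)$ and $v^k_i=P_kh^k_i$.
> 3. If $k\ge1$, write $(v,\nu,P,a)=(v^{k-1},\nu^{k-1},P_{k-1},a_{k-1})$ and *calibrate*:
> $$\hat\theta=\big(\widehat{\mathrm{av}}[w\nu vv^T]+a\gamma^2PP^T\big)^{-1}\big(Pg_{k-1}-\widehat{\mathrm{av}}[wv]\big),\qquad w_i\leftarrow w_i\big(1+\nu_i\langle\hat\theta,v_i\rangle\big).$$
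> 4. Let $g_k$ be the shortest vector $g$ with $\|P_kg-\widehat{\mathrm{av}}[wv^k]\|\le B^3\eta$.
> 5. Let $\Pi_k$ project onto the ball of radius $r_k/\mu$ around $x_k$. Starting from $x_k$, obtain $x_{k+1}$ by $\lceil\kappa\ln N\rceil$ steps of
> $$x\leftarrow\Pi_k\Big(x-\frac1L\Big(g_k+\kappa r_k\,\widehat{\mathrm{av}}\Big[\frac{\nabla f_i(x)-h^k_i}{\kappa r_k}\Big]\Big)\Big).$$
>
> Return $x_K$.

Stretching adapts the outlier removal of Blum et al. (1998) and Dunagan and Vempala (2004). Step 3 is a private form of linear calibration in survey sampling (Deville and Särndal 1992). The proofs of all statements below are in the appendix.

**Lemma 1** (Local differential privacy for Algorithm 2). *Algorithm 2 is locally $\epsilon$-DP. Under (1), with probability at least $1-N^{-\xi/4}$, the noise in every average has norm at most $\eta$.*

**Theorem 1** (Utility for Algorithm 2). *Let $f_i\in\mathcal F(\mu,L,G)$ and assume (1). Algorithm 2 uses $O(d^3\ln^3N+\kappa\ln^2N)$ rounds and $O(\kappa\ln^2N)$ gradients per client. With probability at least $1-N^{-\xi/4}$, there are weights $w\ge0$ with $\mathrm{av}[w]=1$ such that*
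$$\mathrm{av}|w-1|\le N^{-1/2+\xi},\qquad\|x_K-x_w\|\le\frac{2G}{\mu}\exp\Big(-\frac{\xi\ln^2N}{800\ln(d\ln N)}\Big).$$

The rate arises as follows. Each stage gains a factor $N^{-1/5}$. The noise in $g_k$ is absorbed by the weights, and the remaining noise scales with small gradient differences. Each stage must also preserve the previous marked group, so the mass $a_k$ shrinks by a factor $\mathrm{poly}(d\ln N)$. It approaches the noise level after about $\ln N/\ln(d\ln N)$ stages.

Little is lost in the usual metric. With $\zeta=\max_i\|\nabla f_i(x^\star)\|$, strong convexity gives $\|x_w-x^\star\|\le(\zeta/\mu)\,\mathrm{av}|w-1|$. At constant $\epsilon$, locally private averaging of $N$ bits has error $\Omega(N^{-1/2})$ (Chan, Shi, and Song 2012). Hence the exponent $1/2$ in the weight bound cannot be improved.

**Optimal accuracy for a given number of steps.** A *step* evaluates one client's loss, gradient and Hessian at one point. In the next theorem, steps are the algorithm's only access to the losses. Its other computation is unlimited, and only its output must be private.

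**Theorem 2** (Lower bound). *There is an absolute constant $C_0$ with the following property. Let $N\ge C_0$, $\ln^2N\le d\le N$, $\epsilon\le\ln N$ and $\delta\le1/(10N)$. Consider any $(\epsilon,\delta)$-DP algorithm that takes at most $T\geq 1$ steps in total. There are losses in $\mathcal F(\frac12,\frac32,1)$ on which, with probability at least $2/3$, its output $\hat x$ satisfies*
$$\mathrm{dist}(\hat x,\mathcal P)>\exp\Big(-C_0\min\Big\{\frac{\ln N\,\ln(NT)}{\ln d},\ \Big(1+\frac{\ln T}{d}\Big)\ln^2N\Big\}\Big).$$

On the hard instances, every nearly Pareto-optimal model either identifies a client or solves a hard Brouwer fixed-point problem. Privacy excludes the first outcome, and the step budget excludes the second.

**Corollary 1.** *Fix $b\ge2$. Let $N$ be large, $\epsilon=1$ and $\ln^2N\le d\le N^{1/400}$. On $\mathcal F(\frac12,\frac32,1)$, the smallest distance to $\mathcal P$ that a private algorithm with $N^b$ steps can guarantee with probability $2/3$ is*
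$$\exp\big(-\Theta_b(\ln^2N/\ln d)\big).$$
*This holds for local $\epsilon$-DP, and also for $(\epsilon,\delta)$-DP with a trusted server and $\delta\le1/(10N)$.*

The step budget is essential.

**Theorem 3** (Unlimited steps). *Let $\alpha,\beta\in(0,1)$ and $a=\lceil\frac2\epsilon(d\ln\frac6\alpha+\ln\frac1\beta)\rceil$, and suppose $(d+1)a<N$. There is an $(\epsilon,0)$-DP algorithm with a trusted server that takes at most $(12\kappa/\alpha)^d+1$ steps per client. With probability at least $1-\beta$, its output is within $\alpha G/\mu$ of some $x_w$, where $w\in[0,1]^N$ has at most $(d+1)a$ entries different from 1.*

Thus $\mathrm{poly}(d,\ln(1/\alpha),1/\epsilon)$ clients suffice for accuracy $\alpha$. However, in the setting of Theorem 2, any accuracy $\alpha\le\exp(-2C_0\ln^2N)$ requires $(1/\alpha)^{d/(2C_0\ln^2N)}$ steps. The exhaustive search in Theorem 3 is therefore optimal up to a factor $O(\ln^2N)$ in the exponent. Without privacy, $O(\ln(1/\alpha))$ steps per client suffice on the same instances.

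## 3 Conclusion

With polynomially many steps, the cost of privacy can be turned into a small reweighting of the clients, up to a residual of $\exp(-\Theta(\ln^2N/\ln d))$. A trusted server does not change the order of this exponent. Unlimited computation at a trusted server does.

The results are asymptotic. They concern federations with far more clients than parameters, and we make no empirical claims. Two questions remain open: the optimal rate for $d<\ln^2N$, and whether unlimited local computation helps when the server is untrusted.

## Appendix: Proofs

### A.1 Proof of Lemma 1

A client's state is determined by its loss and the earlier broadcasts. A clipped message has at most $d^2$ entries, so its $\ell_1$-sensitivity is at most $6Bd$. Given the history, each message is therefore $(\epsilon/Q,0)$-DP. Composition over at most $Q$ messages proves privacy.

The noise in one average has expected squared Euclidean norm at most $2d^2(6BdQ/\epsilon)^2/N$. By Markov's inequality and a union bound, the failure probability is at most
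$$72B^2d^4Q^3\epsilon^{-2}N^{-\xi/2}\le N^{0.21\xi-\xi/2}\,\mathrm{polylog}\,N\le N^{-\xi/4}.\qquad\square$$

### A.2 Proof of Theorem 1

We work on the event of Lemma 1. The invariants below keep every transmitted quantity within norm $3B$. Inductively, clipping then changes nothing and every average is accurate to $\eta$.

Put $\alpha=3Ba_0$. Assumption (1) gives $B^{20}\le N^\xi$ and $1\le K\le B$, as well as
$$B^3\eta\le a_K,\qquad2\alpha\le N^{-1/2+\xi},\qquad2\kappa^2\eta+\kappa\alpha\le\tfrac12N^{-1/5},\qquad\ln(3\kappa G/\gamma)\le\ln^2N.\tag{2}$$
The projections ensure $\|x_k-x_0\|\le2G/\mu$. Hence $\|h^k_i\|\le3\kappa G$ for all $i$ and $k$.

**Lemma 2.** *Suppose $0\le w\le3$, $\|h_i\|\le3\kappa G$ and $a\ge B\eta$. Then Filter uses at most $B$ averages and lowers $\mathrm{av}[w]$ by at most $Ba$. On return, with $v_i=Ph_i$:*

1. *$P$ is invertible, $\|\gamma P\|\le1$, and $\|v_i\|\le1$ whenever $w_i>0$.*
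2. *$0\le\nu\le B$ and $\mathrm{av}[w\nu]\le Ba$.*
3. *$\Sigma:=\mathrm{av}[w\nu vv^T]+a\gamma^2PP^T\succeq(a/B)I$.*

*Proof.* Note that $\eta\le at^2/8$. The stopping rule therefore gives $\Sigma\succeq(at^2/8)I$, which implies item 3. In an iteration that does not stop, $u^T\Sigma u\le at^2/2$. In particular, $\|\gamma P^Tu\|\le t$.

*Stretches.* Item 1 holds initially. If $\|v\|\le1$ and $|\langle u,v\rangle|\le t$, then
$$\|(I+uu^T)v\|^2=\|v\|^2+3\langle u,v\rangle^2\le1+1/d.$$
Apply this to the retained $v_i$, and to $\gamma Pz$ for unit vectors $z$. It shows that a stretch preserves item 1.

A stretch multiplies $\det P$ by at least $2e^{-1/2}>e^{1/6}$, while item 1 gives $\det P\le\gamma^{-d}$. By (2), there are at most $6d\ln^2N$ stretches. Each removes average weight at most $2a+\eta\le3a$.

*Marks.* At a marking step, $\mathrm{av}[w1_S]/\hat m\in[\frac12,\frac32]$. The increment $\Delta\succeq0$ of $\Sigma$ thus satisfies $u^T\Delta u\ge at^2/2$ and $\Delta\preceq2aI$. For $A=\Sigma+(at^2/2)I$,
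$$\frac{\det(A+\Delta)}{\det A}\ge1+\lambda_{\max}(A^{-1/2}\Delta A^{-1/2})\ge1+\frac{u^T\Delta u}{u^TAu}\ge\frac32.$$
After $j$ consecutive marks starting from $\nu=0$, we have $A\preceq(2j+2)aI$. Hence $(3/2)^j\le(12d(j+1))^d$, which fails at $j=20d^2$.

So fewer than $20d^2$ marks occur in a row. Each raises $\nu_i$ by at most $1/2$ and $\mathrm{av}[w\nu]$ by at most $2a$, which gives item 2. The number of averages is at most $2(6d\ln^2N+1)\cdot20d^2\le B$. $\square$

**The induction.** Let $w^k$ be the weights after step 3 of stage $k$, and set $w^{-1}=1$ and $a_{-1}=0$. Write
$$\Sigma_k(w)=\mathrm{av}[w\nu^kv^k(v^k)^T]+a_k\gamma^2P_kP_k^T.$$
We prove the following for $k=0,\dots,K$.

- **(a)** $0\le w^k\le(1+1/B)^k\le3$, and $\mathrm{av}|w^k-w^{k-1}|\le Ba_k+a_{k-1}$.
- **(b)** $\|v^k_i\|\le1$ on the support of $w^k$. Also $\mathrm{av}[w^k\nu^k]\le2Ba_k$ and $\Sigma_k(w^k)\succeq\frac{a_k}{2B}I$.
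- **(c)** There are weights $\tilde w^k\ge0$ with $\mathrm{av}|\tilde w^k-w^k|\le32B^2\eta$ and $\|g_k\|\le\|\mathrm{av}[\tilde w^kh^k]\|\le r_k$.

Summing (a) over the stages and using the first inequality in (c) gives
$$\mathrm{av}|\tilde w^k-1|\le\alpha.\tag{3}$$

For $k=0$, use Lemma 2 and take $\tilde w^0=w^0\le1$. The vector $\mathrm{av}[w^0h^0]$ has norm at most $G=r_0$ and is feasible in step 4.

Now let $k\ge1$. Use the notation $(v,\nu,P,a)$ of step 3, and let $w$ denote the weights just after step 2.

*Calibration is small.* Filter removed average weight at most $Ba_k=aB^{-4}$. Put $\Sigma=\Sigma_{k-1}(w)$ and $e=Pg_{k-1}-\mathrm{av}[wv]$. Statement (b) and step 4 of the previous stage give
$$\Sigma\succeq\Big(\frac a{2B}-\frac a{B^3}\Big)I\succeq\frac a{4B}I,\qquad\|e\|\le2B^3\eta+Ba_k\le2aB^{-4}.$$
Thus $\theta=\Sigma^{-1}e$ has norm at most $8B^{-3}$.

Let $\hat\Sigma,\hat e$ be the noisy versions used in step 3. Then $\hat\Sigma\succeq\frac a{8B}I$, and
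$$\|\hat\theta-\theta\|=\big\|\hat\Sigma^{-1}\big(\hat e-e+(\Sigma-\hat\Sigma)\theta\big)\big\|\le16B\eta/a\le B^{-3}.$$
Calibration therefore multiplies each weight by a factor in $[1-1/B,1+1/B]$. Its average change is at most $2Ba\cdot9B^{-3}\le a$. Together with Lemma 2, this proves (a) and (b).

*Ideal weights absorb the noise.* Define $\tilde w^k_i=w_i(1+\nu_i\langle\theta,v_i\rangle)\ge0$. Then
$$\mathrm{av}|\tilde w^k-w^k|\le2Ba\|\hat\theta-\theta\|\le32B^2\eta,$$
so (3) holds. Moreover,
$$P\,\mathrm{av}[\tilde w^kh^{k-1}]=\mathrm{av}[wv]+(\Sigma-a\gamma^2PP^T)\theta=Pg_{k-1}-a\gamma^2PP^T\theta.$$
Cancelling $P$ and using $\|\gamma P\|\le1$ yields
$$\|\mathrm{av}[\tilde w^kh^{k-1}]-g_{k-1}\|\le\gamma.\tag{4}$$

*The gradient contracts.* The map $H(x)=g_{k-1}+\mathrm{av}[\nabla f_i(x)-h_i^{k-1}]$ is the gradient of a $\mu$-strongly convex, $L$-smooth function. Since $\|H(x_{k-1})\|\le r_{k-1}$, its zero lies in the projection ball of stage $k-1$. On that ball, the normalized messages in step 5 have norm at most 1.

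Each exact projected step is a $(1-1/\kappa)$-contraction, and the noise moves it by at most $\eta r_{k-1}/\mu$. So $x_k$ is within $(1/N+\kappa\eta)r_{k-1}/\mu$ of the zero, and $\|H(x_k)\|\le2\kappa^2\eta r_{k-1}$. Now decompose
$$\mathrm{av}[\tilde w^kh^k]=\big(\mathrm{av}[\tilde w^kh^{k-1}]-g_{k-1}\big)+H(x_k)+\mathrm{av}[(\tilde w^k-1)(h^k-h^{k-1})].$$
By (2)–(4), its norm is at most $\gamma+(2\kappa^2\eta+\kappa\alpha)r_{k-1}\le r_k$.

Both $\tilde w^k$ and $w^k$ are supported where $\|v^k_i\|\le1$. Since $32B^2\eta+\eta\le B^3\eta$, the vector $\mathrm{av}[\tilde w^kh^k]$ is feasible in step 4. This proves (c).

**Conclusion.** Take $w=\tilde w^K/\mathrm{av}[\tilde w^K]$. By (3), $\mathrm{av}|w-1|\le2\alpha\le N^{-1/2+\xi}$. By (c) and strong convexity, $\|x_K-x_w\|\le2r_K/\mu$. The stated rate follows from $K\ge\xi\ln N/(40\ln B)$ and $\ln B\le4\ln(d\ln N)$.

The algorithm uses at most $Q$ averages and $(K+1)(1+\lceil\kappa\ln N\rceil)$ gradients per client. $\square$

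### A.3 Proof of Theorem 2

The symbols in this subsection are independent of the parameters of Algorithm 2. We take $x_0=0$.

#### A hidden fixed point

The first lemma is a variant of the path construction of Hirsch, Papadimitriou, and Vavasis (1989). Randomized bounds of this kind are due to Chen and Teng (2007) and Babichenko (2016). We prove the form we need.

**Lemma 3.** *Let $m\ge12$ and $q\ge1$. There are a number $M\ge1$ with $\ln M=O(\ln m+(\ln q)/m)$ and a random smooth map $\varphi$ from $\mathbb R^m$ to its unit ball with the following property. Let any algorithm adaptively query $\varphi$ and its derivatives at $q$ points. With probability at least $9/10$:*

- *$\varphi$ is regular, meaning that its first two derivatives are bounded by $M$ everywhere;*
- *every queried point $y$ satisfies $\|y-\varphi(y)\|\ge1/M$.*

*Proof.* Set $K=2q+1$, $\sigma=\min\{10^{-2},(20K^4)^{-2/m}\}$ and $\rho=\sigma^2/1000$. Let $p_0=0$, and draw $p_1,\dots,p_K$ independently and uniformly from the unit ball. Let $\Gamma$ interpolate $\Gamma(j)=p_j$ linearly on $[0,K]$, and extend it by constants outside this interval. It is 2-Lipschitz.

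*General position.* Let $V$ be a fixed subspace of dimension at most 3, and let $s\le10^{-2}$. The unit ball of $V$ has an $s$-net of size at most $(3/s)^3$, so
$$\Pr(\mathrm{dist}(p_j,V)\le s)\le(3/s)^3(2s)^m\le s^{m/2}.\tag{5}$$
Except with probability $K^4\sigma^{m/2}\le1/20$, every combination of at most four of $p_1,\dots,p_K$ therefore satisfies
$$\Big\|\sum c_jp_j\Big\|\ge\sigma\max_j|c_j|.\tag{6}$$

For $t<t'$ in $[0,K]$, some interval $[i-1,i]$ overlaps $[t,t']$ in length at least $\frac12\min\{t'-t,1\}$. This length is the sum of the coefficients of $p_i,p_{i+1},\dots$ in $\Gamma(t')-\Gamma(t)$. At most two of these coefficients are positive. Hence (6) implies
$$\|\Gamma(t')-\Gamma(t)\|\ge\tfrac\sigma4\min\{t'-t,1\}.\tag{7}$$

*The map.* Let $r=r(y)=\mathrm{dist}(y,\Gamma)/\rho$. For $r\ge3$, set $\varphi_0(y)=0$. For $r<3$, let $t(y)$ be the mean of $t\in[0,K]$ under the density proportional to $(4\rho-\|y-\Gamma(t)\|)_+$, and set
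$$\varphi_0(y)=\min\{1,3-r\}\;\Gamma\big(t(y)+1-\min\{r,2\}\big).$$
Obtain $\varphi$ by convolving $\varphi_0$ with a smooth product kernel supported in the ball of radius $\rho^3/50$.

Assume (6), and let $r<3$. By (7), the density has support of diameter at most $32\rho/\sigma$. Hence $\|y-\Gamma(t(y))\|\le0.07\sigma$. Its normalizing integral is at least $\rho^2/4$, so $\|\nabla t(y)\|\le4/\rho^2$ almost everywhere.

It follows that $\varphi_0$ is globally $11/\rho^2$-Lipschitz. Therefore $\|\varphi-\varphi_0\|\le\rho/4$, and the first two derivatives of $\varphi$ are bounded by $(m/\rho)^{O(1)}$.

*Displacement.* Suppose $y$ is farther than $4\rho$ from $\Gamma([K-1,K])$. Then $t(y)\le K-1$ whenever it is defined. We claim that $\|y-\varphi_0(y)\|\ge\rho/2$. There are three cases.

- If $r\le1/2$, then (7) gives $\|\varphi_0(y)-\Gamma(t(y))\|\ge\sigma/8$. The displacement is at least $\sigma/8-0.07\sigma$.
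- If $r>1/2$ and $\varphi_0(y)$ lies on the path, the displacement is at least $r\rho$. The image lies on the path whenever $r\le2$, $r\ge3$ or $t(y)\le2$.
- Otherwise $2<r<3$ and $t(y)=j+\theta$ with $j\ge2$ and $\theta\in[0,1)$. In $\Gamma(t(y))-\varphi_0(y)$, the coefficients of $p_{j+1}$ and $p_j$ are $\theta$ and $1-\theta-(3-r)\theta$. One of them is at least $1/3$. By (6), the displacement is at least $\sigma/3-0.07\sigma$.

Thus $\|y-\varphi(y)\|\ge\rho/4$ at such points, and we can take $M=(m/\rho)^{O(1)}$.

*Queries.* Call query $s$ *lucky* if it is within $5\rho$ of $\Gamma([2s,K])$. If it is not lucky, its answer can be computed from $p_1,\dots,p_{2s+1}$. So, provided no earlier query was lucky, query $s$ equals a point $\tilde y_s$ determined by the algorithm's coins and $p_1,\dots,p_{2s-1}$.

Suppose $\tilde y_s$ is within $5\rho$ of a segment $[p_j,p_{j+1}]$ with $j\ge2s$. Then one endpoint is within $10\rho$ of the span of $\tilde y_s$ and the other endpoint. By independence and (5), some query is lucky with probability at most $2qK\sigma^{m/2}\le1/20$. If none is lucky, every query is farther than $5\rho$ from $\Gamma([K-1,K])$. $\square$

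#### Gates

We next build a smooth rule that chooses within many pairs at once. The rule can be undecided on nearly all pairs only at an approximate fixed point of $\varphi$. Hardness of this "most coordinates" type appears in Rubinstein (2016).

Let $n=2m$. By Kashin's theorem (1977), there are an absolute constant $c_0\in(0,1]$ and a matrix $E\in\mathbb R^{n\times m}$ with orthonormal columns such that $\|Ez\|_1\ge c_0\sqrt n\|z\|$ for all $z$. Put $c_1=(c_0/24)^2$ and $\tau=c_0/(8\sqrt nM)$.

Our alphabet is $\mathcal S=\{1,\dots,n\}\times\{+,-\}$. For a parameter $\lambda>0$ and $y\in\mathbb R^{\mathcal S}$, define
$$b_v=\tanh\frac{y_{v,+}-y_{v,-}}\lambda,\qquad\pi(y)=\frac{16E^Tb}{c_0\sqrt n},\qquad u=E(\pi-\varphi(\pi)),\qquad s_v(y)=b_v+\frac12\tanh\frac{u_v}\tau.$$
Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals 1 on $[0,\infty)$ and 0 on $(-\infty,-1/8]$. The *gate* of the letter $(v,\pm)$ is $\omega(\pm s_v(y))$.

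**Lemma 4.**

1. *Each pair has a letter with gate 1 whose entry in $y$ is at least its sibling's entry minus $\lambda$.*
2. *If $\|\pi-\varphi(\pi)\|\ge1/M$, then more than $c_1n$ pairs have $|s_v|\ge1/4$.*

*Proof.* If $s_v\ge0$, then $b_v\ge-1/2$, so $y_{v,+}\ge y_{v,-}-\lambda$. The case $s_v\le0$ is symmetric. This proves item 1.

Suppose item 2 fails. Put $\psi=\pi-\varphi(\pi)$, so that $\|u\|=\|\psi\|\ge1/M$. Using $|s_v|\le3/2$ and $z\tanh(z/\tau)\ge|z|-\tau$, we get
$$\langle b,u\rangle\le\tfrac14\|u\|_1+\tfrac32\sqrt{c_1n}\,\|u\|-\tfrac12\|u\|_1+\tfrac{n\tau}2\le-\tfrac{c_0}8\sqrt n\,\|\psi\|.$$
Hence $\langle\pi,\psi\rangle\le-2\|\psi\|$. But $\langle\pi,\psi\rangle=\|\psi\|^2+\langle\varphi(\pi),\psi\rangle\ge-\|\psi\|$, a contradiction. $\square$

#### The losses

Let $C_1=6/c_1$. We will choose positive integers $m,\ell,J$ such that
$$J(2n)^\ell\le d,\qquad C_1\ln N\le H:=\ell J\le2C_1\ln N.\tag{8}$$
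Apply Lemma 3 with $q=TH+d$, and set $\lambda=2^{-H}/(4d)$.

An *identity* is a tuple $Z=(z_1,\dots,z_J)$ of words in $\mathcal S^\ell$. Split $x$ into $J$ blocks $x^{(j)}\in\mathbb R^{\mathcal S^\ell}$ and unused coordinates. Write $y_j=r^{-j}x^{(j)}$, with $r$ chosen below.

A *node* is a pair $(j,p)$, where $p$ is a word shorter than $\ell$. Define $y_j|p\in\mathbb R^{\mathcal S}$ as follows: its entry at a letter $c$ is the sum of $y_j$ over the words that begin with $pc$. The gates and scores of the node are those of $y_j|p$. There are at most $d$ nodes.

Let $W_j(Z;y)$ be the product of the gates of all letters in $z_1,\dots,z_{j-1}$. Each gate is taken at the node given by the letter's block and the preceding letters of its word. In particular, $W_1=1$.

For regular $\varphi$, the chain rule gives a deterministic $\Lambda=(MN)^{O(1)}$, with $\Lambda\ge1$, that bounds the first $y$-derivatives of all scores and all $W_j$. We take it large enough that $\Lambda^2$ bounds their second derivatives. Set $r=\min\{1/(50J\Lambda),\lambda/d\}$.

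Fix a smooth $\chi$ with $|\chi|\le10$, $0\le\chi'\le1$ and $|\chi''|\le1/4$, such that $\chi'=1$ on $[-2,2]$. Define
$$f_Z(x)=\frac12\|x\|^2-\sum_{j=1}^Jr^{2j}\,\chi(y_j[z_j])\,W_j(Z;y).$$

**Lemma 5.** *Let $\varphi$ be regular. Then every $f_Z$ belongs to $\mathcal F(\frac12,\frac32,1)$. Moreover, at every point of the Pareto set of $f_{Z_1},\dots,f_{Z_N}$, some client $i$ has $W_{J+1}(Z_i;y)>0$.*

*Proof.* The factor $W_j$ depends only on blocks before $j$. Its first and second $x$-derivatives are thus bounded by $r^{1-j}\Lambda$ and $r^{2-2j}\Lambda^2$.

In the Hessian of the sum, the terms with $\chi''$ form a diagonal matrix of norm at most $1/4$. The other terms have total norm at most $J(2r\Lambda+10r^2\Lambda^2)\le1/4$. Also, $\|\nabla f_Z(0)\|\le\sum_j(r^j+10r^{j+1}\Lambda)\le1$. This proves the first claim.

Now let $x=x_w$ with $\sum_iw_i=1$. Define the *mass* of a word $z$ in block $j$ by
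$$\mathsf m_j[z]=\sum_{i:\,(Z_i)_j=z}w_iW_j(Z_i;y)\in[0,1].$$
Stationarity in block $j$, divided by $r^j$, reads
$$y_j[z]=\chi'(y_j[z])\,\mathsf m_j[z]+e_j[z].$$
The error $e_j$ comes from later blocks and satisfies $\|e_j\|\le10J\Lambda r^2\le r$. Hence $|y_j[z]|\le2$, so $\chi'(y_j[z])=1$. It follows that $\|y_j-\mathsf m_j\|_1\le dr\le\lambda$.

The mass of a prefix is the total mass of the words extending it. Call a prefix *open* if all its gates equal 1. By Lemma 4(1), each pair at a node has a letter with gate 1 whose mass is at least its sibling's mass minus $2\lambda$. That letter carries at least half the mass of the pair, minus $\lambda$.

So if the open prefixes of one length have total mass $S$, those of the next length have total mass at least $S/2-d\lambda$. Also, $\sum_iw_iW_{j+1}(Z_i;y)$, which is the total mass of the next block, is at least the mass of the open words in block $j$. The first block has mass 1. After $H$ letters,
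$$\sum_iw_iW_{J+1}(Z_i;y)\ge2^{-H}-2d\lambda>0.\qquad\square$$

#### An accurate model identifies a client

This step is a tracing argument in the style of Dwork et al. (2009). Given an output $\hat x$, form $\hat y$ as above. Say that an identity *passes* if each of its $H$ letters $(v,\pm)$ satisfies $\pm s_v>-1/4$ at its node, with scores computed from $\hat y$.

Suppose $\varphi$ is regular and $\mathrm{dist}(\hat x,\mathcal P)\le r^{J+1}$. The scores at $\hat x$ and at a nearest Pareto point differ by at most $\Lambda r<1/8$. A positive gate requires $\pm s_v>-1/8$. By Lemma 5, **some client's identity passes**.

Call $\hat x$ *decisive* if the hypothesis of Lemma 4(2) holds at every node. In that case, at least a fraction $c_1/2$ of the letters fail at each node. The fraction of identities that pass is then at most $(1-c_1/2)^H\le N^{-3}$.

Draw $\varphi$ and independent uniform identities $Z_1,\dots,Z_N$. Run the algorithm on the losses $f_{Z_i}$, stopping it after $T$ steps. Each step can be answered with at most $H$ queries to $\varphi$. Append the points $\pi(\hat y_j|p)$ as at most $d$ further queries. By Lemma 3, with probability at least $9/10$, the map $\varphi$ is regular and $\hat x$ is decisive.

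Now fix a regular $\varphi$ and a client $i$. If this client's input is replaced by the loss of a fixed identity, the output becomes independent of $Z_i$. Privacy therefore gives
$$\Pr(\hat x\text{ is decisive and }Z_i\text{ passes})\le e^\epsilon N^{-3}+\delta.$$
The sum over $i$ is at most $1/N+1/10\le1/5$.

So with probability at least $7/10$, the map $\varphi$ is regular and no client passes. On this event, $\mathrm{dist}(\hat x,\mathcal P)>r^{J+1}$. By averaging, there are a fixed regular $\varphi$ and fixed identities for which this inequality holds with probability at least $7/10$.

#### Choice of parameters

We have
$$\ln(1/r^{J+1})=O\big(J\ln(MN)\big)=O\Big(J\Big(\ln N+\frac{\ln T}m\Big)\Big).$$
Two choices give the two terms of the theorem.

- Take $m=12$, $\ell=\lfloor\ln d/(4\ln48)\rfloor$ and $J=\lceil C_1\ln N/\ell\rceil$. Then $(2n)^\ell\le d^{1/4}$ and $J=O(\ln N/\ln d)$. The exponent is $O(\ln N\ln(NT)/\ln d)$.
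- Take $\ell=1$, $J=\lceil C_1\ln N\rceil$ and $m=\lfloor d/(4J)\rfloor$. The exponent is $O((1+\ln T/d)\ln^2N)$.

For large $N$ and $\ln^2N\le d\le N$, both choices satisfy (8), $\ell\ge1$ and $m\ge12$. $\square$

### A.4 Proof of Corollary 1

Apply Theorem 1 with $\xi=1/4$. It takes $O(N\ln^2N)\le N^b$ steps, and $\ln(d\ln N)\le\frac32\ln d$. Theorem 2 with $T=N^b$ gives the matching lower bound. The output of a locally private protocol is DP, so both bounds apply in both models. $\square$

### A.5 Proof of Theorem 3

Let $R=G/\mu$. Every $x_w$ lies in the ball $\mathcal B$ of radius $R$ around $x_0$.

*Finitely many steps.* Query each client's gradient at $x_0$ and on an $\alpha R/(4\kappa)$-net of $\mathcal B$ of size at most $(12\kappa/\alpha)^d$. By a fixed rule, replace that client's loss with a member of $\mathcal F(\mu,L,G)$ that has the same answers. The two gradients differ by at most $\mu\alpha R/2$ on $\mathcal B$, so every $x_w$ moves by at most $\alpha R/2$. Neighboring inputs remain neighbors. From now on we use the replaced losses.

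*A point that depends on no small group.* Let $\mathcal W$ be the set of $w\in[0,1]^N$ with at most $(d+1)a$ entries different from 1. For a set $A$ of clients, put
$$\mathcal K_A=\{x_w:w\in\mathcal W,\ w_i=0\text{ for all }i\in A\}.$$
These sets are compact, because $x_w$ is continuous in $w$. We claim that the sets with $|A|\le a$ have a common point. This is an analogue of the topological central point theorem of Karasev (2010), and we prove it directly.

Suppose there is no common point. Then the complements of these sets form an open cover of a cube containing $\mathcal B$. Triangulate the cube so finely that the closed star of each vertex $v$ misses some $\mathcal K_{A_v}$ with $|A_v|\le a$. Let $b_v(x)$ be the barycentric coordinates, and define
$$w_i(x)=1-\max_{v:\,i\in A_v}\min\{1,(d+1)b_v(x)\},$$
where an empty maximum is 0.

At most $d+1$ barycentric coordinates are nonzero, so $w(x)\in\mathcal W$. Brouwer's theorem gives a point with $x=x_{w(x)}$. Some vertex has $b_v(x)\ge1/(d+1)$, and then $w(x)$ vanishes on $A_v$. Thus $x$ lies both in $\mathcal K_{A_v}$ and in the star of $v$, a contradiction.

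*The mechanism.* Take an $\alpha R/2$-net of $\mathcal B$ of size at most $(6/\alpha)^d$. Give each net point the score
$$s(x)=\min\{|A|:\mathrm{dist}(x,\mathcal K_A)>\alpha R/2\},$$
where the distance to the empty set is infinite.

The set $\mathcal K_{A\cup\{i\}}$ is contained in $\mathcal K_A$ and does not depend on $f_i$. Changing one loss therefore changes $s$ by at most 1. So sampling $x$ with probability proportional to $e^{\epsilon s(x)/2}$ is $(\epsilon,0)$-DP (McSherry and Talwar 2007).

By the claim, some net point has score greater than $a$. A point of score 0 is therefore selected with probability at most $(6/\alpha)^de^{-\epsilon a/2}\le\beta$. Every point of positive score is within $\alpha R/2$ of $\mathcal K_\emptyset$. Adding the replacement error $\alpha R/2$ completes the proof. $\square$
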